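# Quadratic regulation of a single-server queue without Poisson arrivals: a characterization and a zero-entropy example

Claude

*Autonomous unpublished manuscript*

**Abstract.** When customers arrive at a single server according to a Poisson process and dynamically choose their service durations, a quadratic price function is known to maximize social welfare. This work determines how far the Poisson assumption can be relaxed. Service is first-come first-served, and the interarrival times are positive, stationary and ergodic, with a third-moment bound on their partial sums.

It is shown that quadratic prices are optimal for all preferences if and only if the Pollaczek–Khinchine mean formula holds for all service distributions. Among renewal inputs this leaves only the Poisson process. For gamma interarrival times of any shape other than one, there are preferences for which quadratic prices secure an arbitrarily small fraction of the optimal welfare.

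Nevertheless, the condition can hold when the past of the arrival process determines its future. For every $k$ there is an input of zero entropy under which any $k$ stationary waiting times have the same joint law as in the $M/G/1$ queue, simultaneously for all stable service distributions.

**AMS Subject Classification (MSC2010):** 60K25, 90B22, 60G10, 37A35.

## 1 Introduction

A customer who prolongs his service delays those behind him, and a price on service time can make him take this delay into account. Ha [7] showed that a quadratic price coordinates an $M/G/1$ queue whose customers choose their service requirements. Jacobovic [10] allowed each customer to decide when to leave while observing a random, nonincreasing marginal utility. He proved that a quadratic function is optimal among all prices that depend on the duration alone. This function equals the expected externality computed by Haviv and Ritov [8].

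Later work treats time limits [2], prices based on the current delay [14], priorities [1] and the distribution of the externalities [11], all with Poisson input. The earlier paper [6] allows renewal input, but its customers are identical and choose a single service rate. What can be said for non-Poisson arrivals is one of the questions that close [10] (Section 9 of the arXiv version).

This work identifies the inputs to which the theorem of [10] extends. Under a moment condition, they are exactly those that obey the Pollaczek–Khinchine mean formula for every service distribution. The formula is usually derived from the fact that the past carries no information on future Poisson arrivals. It is therefore natural to expect these inputs to be highly unpredictable. The main construction shows that they can have zero entropy. In the other direction, quadratic prices can lose almost all of the welfare under renewal inputs that are arbitrarily close to Poisson.

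Several known results are related to the construction. Non-Poisson arrivals may see time averages in a particular system [15], whereas here one input has to serve for all service distributions at once. Szász [19] built non-Poisson processes with Poisson counts on intervals, and Flaminio [3] built $k$-wise independent sequences of zero entropy. Neither of these two papers concerns waiting times.

The construction rests on the observation that the two operators which drive the waiting time have a commutator of rank one. It follows that exponentially many arrival patterns span a space of only subexponential dimension. Two standard tools then apply: Carathéodory's theorem as a source of small sample spaces [12], and Baire's theorem for invariant measures [16, 18].

Sections 2 and 3 set up the model, and Section 4 states the results. Sections 5–7 prove them, with four technical statements deferred to the Appendix. Section 8 lists open questions. Throughout, $a^+=\max\{a,0\}$ and $H$ denotes Shannon entropy in natural units.

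## 2 Model description

A single server works in order of arrival, and customers neither balk nor renege. Let $A_i$ be the time between the arrivals of customers $i$ and $i+1$. The sequence $(A_i)_{i\in\mathbb Z}$, called the *input*, is positive, stationary and ergodic. Time is scaled so that $EA_0=1$. With $T_n=A_0+\dots+A_{n-1}$, the moment condition used below is
$$E|T_n-n|^3=O(n^{3/2}).\tag{1}$$
It holds for every renewal input with $EA_0^3<\infty$. Define
$$M(t)=\sum_{n\ge1}P(T_n\le t),\qquad e(s)=\int_0^sM(t)\,dt .$$

Preferences are as in [10]. A *utility process* $V(\cdot)$ is a nonincreasing right-continuous process for which $V(0)$ is positive and square-integrable. The customers' marginal utilities are iid copies of $V$, independent of the input. Waiting costs are linear, with iid rates independent of everything else, and money is scaled so that the mean rate is one. The server's operating cost in [10] is absorbed into $V$ and the price.

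Facing a price function $p$, a customer chooses a stopping time $S$ of the natural filtration of $V$ to maximize
$$E\Big[\int_0^SV(s)\,ds-p(S)\Big].\tag{2}$$
Between two ordered maximizers he prefers the earlier one.

If the durations $S_i$ are iid copies of $S$, independent of the input, and $ES<1$, then the stationary waiting times and their mean are
$$W_i=\max_{n\ge0}\sum_{j=1}^n(S_{i-j}-A_{i-j}),\qquad w(S)=EW_0 .$$

## 3 The social planner's problem

A price function is *admissible* if (2) has a unique solution $S$ after tie-breaking, and $ES<1$, $ES^2<\infty$ and $w(S)<\infty$. By the ergodic theorem, the long-run average welfare is then
$$\phi(S)=E\int_0^SV(s)\,ds-w(S).$$
Let $\mathrm{OPT}(V)$ be the supremum of $\phi$ over admissible prices. Let $\mathrm{QUAD}(V)$ be the supremum over admissible polynomials of degree at most two, with coefficients of any sign. In the present units, Theorem 1 of [10] gives the following.

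**Theorem A.** *Suppose that the input is Poisson. For every utility process, $\mathrm{OPT}(V)$ is attained by an admissible price of the form*
$$p^*(s)=s\,\frac{ES^2}{2(1-ES)^2}+\frac{s^2}{2(1-ES)},\tag{3}$$
*where $S$ is the duration that $p^*$ induces.*

The *expected externality* of a duration $s$ is the expected total waiting time that later customers save when $S_0=s$ is replaced by $S_0=0$. In a stationary $M/G/1$ queue with $ES^2<\infty$, it equals the right side of (3) [8, Theorem 2.1].

**Remark 1.** Let $V(s)=Y-\kappa s$, where $\kappa\in\{0,1\}$ and $Y$ takes finitely many values. Every stopping time is then a function of $Y$. Under an admissible quadratic price,
$$S=\theta(Y-x)^+\quad\text{for some }\theta\ge0,\ x\in\mathbb R.\tag{4}$$
Indeed, if the customer's net utility is strictly concave in $s$, then its maximizer has this form. Otherwise (2) either has no solution or gives $S=0$.

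## 4 The main results

**Theorem 1.** *For an input that satisfies (1), the following are equivalent.*

- **(a)** *$\mathrm{QUAD}(V)=\mathrm{OPT}(V)$ for every utility process.*
- **(b)** *$\mathrm{QUAD}(V)=\mathrm{OPT}(V)$ whenever $V(s)=Y-s$ with $Y$ positive and finitely valued.*
- **(c)** *$w(S)=\dfrac{ES^2}{2(1-ES)}$ for every $S\ge0$ with $ES<1$.*
- **(d)** *The conclusion of Theorem A holds for every utility process.*

*A renewal input with $EA_0^3<\infty$ has these properties if and only if it is Poisson.*

An input has *zero entropy* if, for every finitely valued Borel function $q$, the sequence $(q(A_i))$ has entropy rate zero. Equivalently, $q(A_0)$ is almost surely a function of $q(A_{-1}),q(A_{-2}),\dots$ for every such $q$. In particular, the past interarrival times determine all future ones.

**Theorem 2.** *For every $k\ge1$ there is a stationary ergodic input of zero entropy that satisfies (1) and has the following property. For every service distribution with $ES<1$ and every $I\subset\mathbb Z$ with $|I|\le k$, the vector $(W_i,S_i,A_i)_{i\in I}$ has the same law as in the stationary $M/G/1$ queue.*

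*Under this input (a)–(d) hold. If $ES^2<\infty$, then the expected externality equals the right side of (3).*

**Theorem 3.** *Assume (1), and assume that $M(t)\sim ct^\beta$ as $t\downarrow0$, where $c,\beta>0$ and $\beta\ne1$. For every $\delta>0$ there is a utility process, constant in time and with finitely many positive values, such that $\mathrm{OPT}(V)>0$ and*
$$\mathrm{QUAD}(V)\le\delta\,\mathrm{OPT}(V).$$

### 4.1 Scope of the results

For a renewal input with interarrival distribution function $G$, one has $G\le M\le G/(1-G)$. Hence Theorem 3 covers gamma and Weibull interarrival times of every shape $\beta\neq1$, however close to one. The preferences in its proof depend on $\beta$ and $\delta$, and they put the queue in light traffic.

The input in Theorem 2 depends on $k$. This cannot be avoided, because the stated property for all finite $I$ would make the $A_i$ iid. The proof establishes existence and gives no formula for the input.

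### 4.2 Independence of the service times

A finitely valued process of zero entropy is independent of every finitely valued iid process with which it is jointly stationary [4]. Apply this to quantized interarrival and service times. It follows that, under the input of Theorem 2, the Pollaczek–Khinchine formula holds for any iid service sequence with $ES<1$ that is jointly stationary with the input. Independence of the two sequences need not be assumed. This is false for Poisson input, as the choice $S_i=A_i/2$ shows.

## 5 Proof of Theorem 1

Under (c), the admissible prices and their welfare are those of the Poisson model, so Theorem A gives (d). Clearly (d) implies (a), and (a) implies (b). The proof that (b) implies (c) has two stages. The first shows that the marginal externality is affine, and the second identifies its coefficients.

Let $S\ge0$ be bounded, with $\rho=ES<1$ and $\mu=1-\rho$. Define
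$$D_n=T_n-\sum_{i=1}^{n-1}S_i,\qquad Z_n=\max_{1\le j\le n}D_j-W_0,\qquad m_S(s)=\sum_{n\ge1}P(Z_n\le s).$$
Thus $m_S(s)$ is the expected number of later customers who are delayed by a marginal increase of $S_0=s$. The next proposition is a form of the derivative formulas of perturbation analysis [13] and light-traffic theory [17].

**Proposition 1.** *Assume (1). Let $B\ge0$ be bounded, and let $U$ be uniform on $(0,1)$ and independent of $(S,B)$.*

1. *$w(S)<\infty$ and $\sum_nP(Z_n<\mu n/2)<\infty$. The function $m_S(s)$ is finite and nondecreasing in both $s$ and $S$, and $m_0=M$.*
2. *For every bounded $S'\ge0$ with $ES'<1$, defined jointly with $S$,*
$$w(S')\ge w(S)+E[(S'-S)m_S(S)].\tag{5}$$
*Moreover,*
$$w(S)=\int_0^1E[S\,m_{tS}(tS)]\,dt\ \ge\ Ee(S).\tag{6}$$
3. *If $S_\varepsilon=S+B1_{\{U\le\varepsilon\}}$, then $m_{S_\varepsilon}(s)\downarrow m_S(s)$ as $\varepsilon\downarrow0$, for every $s\ge0$.*
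4. *$\varepsilon^{-1}w(B1_{\{U\le\varepsilon\}})\to Ee(B)$ as $\varepsilon\downarrow0$.*

**Proof:** See Appendix.

### 5.1 Stage 1: The marginal externality is affine

Assume (b). Let $S$ be positive and finitely valued, with $ES<1$. Put
$$Y=S+m_S(S),\qquad V(s)=Y-s .$$
Under the price $p(s)=\int_0^sm_S(t)\,dt$, the net marginal utility $Y-s-m_S(s)$ is strictly decreasing and vanishes at $s=S$. So this price is admissible and induces $S$.

Any other admissible price induces a function $S'$ of $Y$, and (5) gives
$$\phi(S')\le\phi(S)-\tfrac12E(S'-S)^2 .$$
Thus $\mathrm{OPT}(V)=\phi(S)$. By (b) and (4), $S$ is then an $L^2$ limit of variables $\theta(Y-x)^+$. Since $S$ has finitely many values, all positive, these variables are eventually affine in $Y$. Hence the points $(s,m_S(s))$, with $s$ an atom of $S$, are collinear.

Let $s_0$ be the smallest atom, and take any $t_1,t_2,t_3\ge s_0$. Put $B=(t_J-s_0)1_{\{S=s_0\}}$, where $J$ is independent and uniform on $\{1,2,3\}$. All three points are atoms of $S_\varepsilon$, so the points $(t_j,m_{S_\varepsilon}(t_j))$ are collinear for small $\varepsilon$. Part 3 of Proposition 1 now yields constants $x_S,a_S$ with
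$$m_S(s)=x_S+a_Ss,\qquad s\ge s_0.\tag{7}$$

### 5.2 Stage 2: The coefficients

Fix a smooth nonincreasing function $h$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Put
$$\Gamma(L)=L^{-2}\sum_{n\ge1}h''(n/L)\operatorname{Var}(T_n).$$
This function does not depend on $S$, and by (1) it is bounded as $L\to\infty$.

**Proposition 2.** *Assume (1), and let $S\geq0$ be bounded with $\mu=1-ES>0$. As $L\to\infty$,*
$$\int_1^2(-h'(u))\,m_S(Lu)\,du=\frac L\mu\int_0^\infty h(u)\,du+\frac{ES^2+\Gamma(L/\mu)-1}{2\mu^2}+o(1).$$

**Proof:** See Appendix.

By (7), the left side equals $x_S+a_SL\int_0^\infty h$ for large $L$. Therefore $a_S=1/\mu$, and $\Gamma$ has a limit, which is denoted by $1+2b$. Consequently
$$m_S(s)=\frac{ES^2+2b}{2(1-ES)^2}+\frac{s}{1-ES},\qquad s\ge s_0,$$
with the same $b$ for all $S$. Applying this to $tS$ and integrating in (6) gives
$$w(S)=\frac{ES^2/2+b\,ES}{1-ES}.\tag{8}$$

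A bounded $S\ge0$ can be approximated uniformly from above by positive, finitely valued variables. By monotonicity and (5), the mean waiting times converge. So (8) holds for all bounded $S$ with $ES<1$, and monotone convergence extends it to unbounded $S$.

Part 4 of Proposition 1, with $B\equiv s$, now gives $e(s)=s^2/2+bs$, that is, $M(t)=t+b$. Since $M$ is finite and every $T_n$ is positive, $M(0+)=0$. Thus $b=0$, which proves (c).

Finally, for a renewal input, $M(t)=t$ implies $\sum_{n\ge1}(Ee^{-zA_0})^n=1/z$ for $z>0$. Hence $Ee^{-zA_0}=1/(1+z)$, and the input is Poisson. The converse is Theorem A. ∎

## 6 Proof of Theorem 2

### 6.1 Tests

Fix $k$. A *test* of length $n$ consists of:

- an initial value $x\ge0$;
- a set $I\subset\{1,\dots,n\}$ of at most $k$ marked indices;
- independent service times $S_1,\dots,S_n\ge0$, where $S_i$ and $S_{i+1}$ have the same law unless $i$ or $i+1$ is marked.

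Given a vector $(A_1,\dots,A_n)$ independent of the service times, set $W_1=x$ and $W_{i+1}=(W_i+S_i-A_i)^+$. The *outcome* of the test is $((W_i,S_i,A_i)_{i\in I},W_{n+1})$.

The vector *passes* if, in every test, the outcome has the same law as when the $A_i$ are iid $\exp(1)$. A stationary sequence is a *mimic* if $(A_1,\dots,A_n)$ passes for every $n$. In a mimic, each $A_i$ is $\exp(1)$.

Two closure properties will be used.

- Mixtures and weak limits of passing laws pass, because the outcome is a continuous function of the $A_i$ and $S_i$.
- The concatenation of two independent passing vectors passes. Indeed, given the outcome of the first part, the second part is a test whose initial value is the last waiting time of the first.

A stationary sequence $A$ is *$\nu$-clocked* if there is a stationary sequence $K$ of positive integers such that, given $K$, the $A_i$ are independent and $A_i$ is a sum of $K_i$ independent $\exp(\nu)$ variables. An exponential variable is a geometric sum of faster ones. So a $\nu$-clocked sequence is $\nu'$-clocked for every $\nu'\geq\nu$. The Poisson input is a $1$-clocked mimic.

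### 6.2 Stage 1: A commutator of rank one

Let $\eta\sim\exp(\nu)$ be independent of $S$. For bounded Borel functions $g$ on $[0,\infty)$, define
$$(Fg)(x)=Eg(x+S),\qquad (Rg)(x)=Eg((x-\eta)^+).$$
Given $K_i$, the transition operator from $W_i$ to $W_{i+1}$ is $FR^{K_i}$.

The variables $(x+S-\eta)^+$ and $(x-\eta)^++S$ agree when $\eta\le x$. Given $\eta>x$, the variable $\eta-x$ is again $\exp(\nu)$. Hence $C=FR-RF$ satisfies
$$(Cg)(x)=e^{-\nu x}\,E\big[g((S-\eta)^+)-g(S)\big].$$
So $C$ has rank at most one, and
$$CXC\ \text{ is a scalar multiple of }C\text{ for every linear operator }X.\tag{9}$$

There are $2^L$ words of length $L$ in $F$ and $R$. The relations (9) make them span a much smaller space, with coefficients that do not depend on the service distribution.

**Lemma 1.** *For every integer $L\ge1$ there are a set $\mathcal B_L$ of at most $\exp(8L^{2/3})$ noncommutative polynomials in two letters, and integers $c(u,b)$, such that*
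$$u(F,R)=\sum_{b\in\mathcal B_L}c(u,b)\,b(F,R)$$
*for every word $u$ of length at most $L$, every $\nu$ and every law of $S$.*

**Proof:** See Appendix.

### 6.3 Stage 2: Removing entropy

Put $q_j(a)=\min\{\lfloor2^ja\rfloor,4^j\}$. These maps define increasing finite partitions that generate the Borel sets of $[0,\infty)$. For a stationary sequence $A$, let
$$\bar H_j(A)=\inf_N\frac1NH\big(q_j(A_1),\dots,q_j(A_N)\big)$$
be the entropy rate of $(q_j(A_i))$.

**Lemma 2.** *Let $A$ be a clocked mimic, let $j,d\ge1$ and let $\delta>0$. There is an ergodic clocked mimic $A'$ such that $\bar H_j(A')<\delta$ and the laws of $(A'_1,\dots,A'_d)$ and $(A_1,\dots,A_d)$ are within $\delta$ in total variation.*

**Proof:** See Appendix.

### 6.4 Stage 3: Passing to the limit

Let $\mathcal C$ be the weak closure of the set of laws of clocked mimics on $[0,\infty)^{\mathbb Z}$. It is a nonempty Polish space, and all of its elements are laws of mimics.

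Let $\mathcal E$ be the countable algebra of events determined by finitely many variables $q_j(A_i)$. For $O\in\mathcal E$, let $g_O$ be the infimum over $N$ of the variance of the average of $N$ consecutive shifts of $1_O$.

All one-dimensional marginals in $\mathcal C$ are $\exp(1)$, so the probabilities of events in $\mathcal E$ are continuous on $\mathcal C$. Hence every $\bar H_j$ and every $g_O$ is upper semicontinuous. Also, $g_O=0$ at every ergodic law. By Lemma 2, the open sets
$$\{\bar H_j<1/l\},\qquad\{g_O<1/l\}\qquad(j,l\ge1,\ O\in\mathcal E)$$
are dense in $\mathcal C$. By Baire's theorem, some law belongs to all of them.

Under this law, the conditional probability of each $O\in\mathcal E$ given the invariant $\sigma$-field has variance at most $g_O=0$. So the law is ergodic. Its Kolmogorov–Sinai entropy is $\lim_j\bar H_j=0$, so it has zero entropy.

It remains to read off the queueing properties. Tests with zero service times and arbitrarily large $x$ show that $T_n$ is gamma distributed with shape $n$. This gives (1).

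Next, start the queue empty at index $-N$ and mark the indices in $I$. As $N\to\infty$, the waiting times increase to the stationary ones. Therefore $(W_i,S_i,A_i)_{i\in I}$ has its $M/G/1$ law. In particular (c) holds, and Theorem 1 gives (a)–(d).

Finally, mark customer $0$ and give him the constant service time $s$. The same limit shows that each later waiting time has the same law as with Poisson input, and this holds for $s=0$ as well. Summing the differences of the means gives the $M/G/1$ expected externality. ∎

## 7 Proof of Theorem 3

Fix an integer $n>3/\delta$. For a small $\tau>0$ and $j=1,\dots,n$, put
$$s_j=\tau^j,\qquad v_j=M(s_j),\qquad G_j=v_js_j-e(s_j),\qquad u_j(r)=\frac{v_js_jr-e(s_jr)}{G_j}.$$
As $\tau\downarrow0$,
$$v_j\sim cs_j^\beta,\qquad G_j\sim\frac{\beta}{\beta+1}v_js_j,\qquad u_j(r)\to\frac{(\beta+1)r-r^{\beta+1}}\beta .$$
The last limit is negative at $r=3$. Each $u_j$ is concave, with maximum $u_j(1)=1$. So, for small $\tau$, $u_j<0$ on $[3,\infty)$ and $u_j(r)\le\Lambda r$, where $\Lambda=2(\beta+1)/\beta$.

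**Claim.** *If $\tau$ is small enough, then for all $\theta\ge0$ and $x\in\mathbb R$ the durations $\sigma_j=\theta(v_j-x)^+$ satisfy $\sum_ju_j(\sigma_j/s_j)\le3$.*

Call $j$ *good* if $u_j(\sigma_j/s_j)>1/n$. For a good index, $1/(n\Lambda)\le\sigma_j/s_j\le3$. If $i<j$ are both good, then, uniformly in $\theta$ and $x$,
$$\theta=\frac{\sigma_i-\sigma_j}{v_i-v_j}=(1+o(1))\,\frac{\sigma_i}{s_i}\cdot\frac{\tau^{i(1-\beta)}}c .$$
Suppose that $i<j<l$ are all good. Comparing the pairs $(i,j)$ and $(j,l)$ places $\tau^{(j-i)(1-\beta)}$ in $[1/(4n\Lambda),\,4n\Lambda]$. Since $\beta\ne1$, this is impossible for small $\tau$. Thus at most two indices are good, and the Claim follows.

Fix such a $\tau$, with $v_1>\dots>v_n>0$. Put $\bar G=(\sum_j1/G_j)^{-1}$ and $\omega_j=\bar G/G_j$. Let $V\equiv v_j$ with probability $\varepsilon\omega_j$, and let $V\equiv\varepsilon^2$ with probability $1-\varepsilon$, where $\varepsilon$ is small.

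Take a convex piecewise linear price with kinks at $s_n<\dots<s_1$. Choose its first $n$ slopes strictly between consecutive terms of $\varepsilon^2<v_n<\dots<v_1$, and its last slope above $v_1$. Then type $v_j$ chooses $s_j$, and type $\varepsilon^2$ chooses zero. By part 4 of Proposition 1,
$$\liminf_{\varepsilon\downarrow0}\ \varepsilon^{-1}\mathrm{OPT}(V)\ge\sum_j\omega_jG_j=n\bar G .$$

For an admissible quadratic price, (4), (6), the bound $ES<1$ and the Claim give
$$\phi(S)\le\varepsilon^2+\varepsilon\sum_j\omega_j\big(v_j\sigma_j-e(\sigma_j)\big)\le\varepsilon^2+3\varepsilon\bar G .$$
Since $3/n<\delta$, the theorem follows by taking $\varepsilon$ small. ∎

## 8 Future research

1. Is there an explicit, or a mixing, input with the properties in Theorem 2?
2. Can an input of zero entropy reproduce the waiting-time law of the $M/G/2$ queue for all service distributions?
3. How large is the loss of quadratic prices for a given renewal input when the optimal load is bounded away from zero?
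4. Does Theorem 1 remain true without (1)?

## Appendix

### Proof of Proposition 1

*Part 1.* Choose $q>1$ with $q\rho<1$, and put $n_j=\lceil q^j\rceil$. All service and interarrival times are nonnegative, so
$$W_0\le\sum_{j\ge0}\Big(\sum_{i=1}^{n_{j+1}}S_{-i}-\sum_{i=1}^{n_j}A_{-i}\Big)^+.$$
For large $j$, the variable in parentheses has mean at most $-an_j$, for some $a>0$. Its third absolute central moment is $O(n_j^{3/2})$. Its positive part therefore has mean $O(n_j^{-1/2})$, and $w(S)<\infty$.

Put $X_n=D_n-\mu n$. Then $E|X_n|^3=O(n^{3/2})$ and $Z_n\ge\mu n+X_n-W_0$. Hence
$$P(Z_n<\mu n/2)\le P(|X_n|>\mu n/4)+P(W_0>\mu n/4),$$
which is summable. So $m_S$ is finite. Each $Z_n$ is nonincreasing in the service times, and $Z_n=T_n$ when $S\equiv0$. This gives the remaining assertions.

*Part 2.* Let $(S_i,S_i')$ be iid copies of $(S,S')$, and let $N$ be the largest maximizer in the definition of $W_0$. The waiting time under $S'$ satisfies
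$$W_0'\ge W_0+\sum_{n\ge1}(S'_{-n}-S_{-n})1_{\{N\ge n\}}.$$
After a shift of the indices by $n$, the event $\{N\ge n\}$ becomes
$$W_0+S_0-D_n\ \ge\ \max_{1\le j\le n}(D_j-D_n).$$
This is the event $\{Z_n\le S_0\}$, and $Z_n$ is independent of $(S_0,S_0')$. Taking expectations gives (5). The series converges absolutely by part 1.

By (5), $t\mapsto w(tS)$ has the bounded subgradient $E[S\,m_{tS}(tS)]$ at every $t\in[0,1]$. This proves the identity in (6). The inequality follows from $m_{tS}\ge M$.

*Part 3.* Use the same copies of $(S,B,U)$ for all $\varepsilon$, and fix $\varepsilon_0>0$ with $ES_{\varepsilon_0}<1$. At $\varepsilon_0$, the sums that define $W_0$ tend to $-\infty$. So, for $\varepsilon\le\varepsilon_0$, the maximum is attained in an almost surely finite set of indices that does not depend on $\varepsilon$. Consequently, for each $n$, the variable $Z_n$ almost surely equals its unperturbed value for all small $\varepsilon$. Dominated convergence, with the bound $m_{S_{\varepsilon_0}}(s)<\infty$, completes the argument.

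*Part 4.* Take $S\equiv0$ in part 3. By (6) and dominated convergence,
$$\varepsilon^{-1}w(S_\varepsilon)=\int_0^1E[B\,m_{tS_\varepsilon}(tB)]\,dt\longrightarrow\int_0^1E[B\,M(tB)]\,dt=Ee(B).\qquad∎$$

### Proof of Proposition 2

The left side equals $\sum_nEh(Z_n/L)$. The terms with $n>4L/\mu$ are bounded by $P(Z_n<\mu n/2)$, so their sum is $o(1)$. All sums below run over $1\le n\le4L/\mu$.

First, $Z_n$ can be replaced by $D_n$. Write
$$\Delta_n=Z_n-D_n=\max_{1\le j\le n}\sum_{i=j}^{n-1}(S_i-A_i)-W_0 .$$
The maximum has the law of the maximum defining $W_0$, truncated at $n-1$ terms. Hence the $\Delta_n$ are uniformly integrable and $E\Delta_n\to0$. With $X_n=D_n-\mu n$, the mean value theorem gives
$$\Big|h\Big(\frac{Z_n}L\Big)-h\Big(\frac{D_n}L\Big)-\frac{\Delta_n}Lh'\Big(\frac{\mu n}L\Big)\Big|\le\mathrm{const}\cdot\frac{|\Delta_n|}L\min\Big\{1,\frac{|X_n|+|\Delta_n|}L\Big\}.$$
The minimum has mean $O(L^{-1/2})$, uniformly in the range of $n$. By uniform integrability, the right side has mean $o(1/L)$, uniformly in $n$. Moreover, $L^{-1}\sum_nh'(\mu n/L)E\Delta_n\to0$, since only indices $n\ge L/\mu$ contribute. Thus the replacement changes the sum by $o(1)$.

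Next, $EX_n=\rho$ and $EX_n^2=\operatorname{Var}(T_n)+(n-1)\operatorname{Var}(S)+\rho^2$. Taylor's formula gives
$$Eh(D_n/L)=h(\mu n/L)+\frac\rho Lh'(\mu n/L)+\frac{EX_n^2}{2L^2}h''(\mu n/L)+O(n^{3/2}L^{-3}).$$
The remainders sum to $O(L^{-1/2})$. Use the trapezoidal rule for the first term and Riemann sums for the others, noting that $\int_0^\infty h'=-1$ and $\int_0^\infty uh''(u)\,du=1$. The total is
$$\frac L\mu\int_0^\infty h-\frac12-\frac\rho\mu+\frac{\operatorname{Var}(S)+\Gamma(L/\mu)}{2\mu^2}+o(1).$$
Since $\mu^2+2\rho\mu+\rho^2=1$, this is the stated expression. ∎

### Proof of Lemma 1

Treat $C$ as a third letter, of degree two, and repeatedly replace $FR$ by $RF+C$. Each resulting term has either fewer letters from $\{F,R\}$ or fewer inversions, so the procedure stops. It expresses every word as an integer combination of products
$$R^{a_0}F^{b_0}\,C\,R^{a_1}F^{b_1}\,C\cdots C\,R^{a_r}F^{b_r},\qquad r\ge0,$$
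of degree at most $L$.

By (9), permuting the inner pairs $(a_1,b_1),\dots,(a_{r-1},b_{r-1})$ does not change the operator. Sort these pairs in a fixed order, and let $\mathcal B_L$ be the set of sorted products. None of these steps depends on $\nu$ or on the law of $S$.

The inner pairs form a multiset with $\sum(a+b+2)\le L$. For every $t>0$, the number of such multisets is at most
$$e^{tL}\prod_{a,b\ge0}\frac1{1-e^{-t(a+b+2)}}=\exp\Big(tL+\sum_{j\ge1}\frac1{j(e^{tj}-1)^2}\Big)\le\exp(tL+2t^{-2}).$$
Taking $t=L^{-1/3}$ gives $\exp(3L^{2/3})$. Counting also the two outer pairs and the case $r=0$,
$$|\mathcal B_L|\le2(L+1)^4\exp(3L^{2/3})\le\exp(8L^{2/3}).\qquad∎$$

### Proof of Lemma 2

**Choice of the clock.** In any $\nu$-clocked mimic, $A_1$ is $\exp(1)$. Hence $EK_1=\nu$ and $E(A_1-K_1/\nu)^2=1/\nu$. The function $q_j$ has $4^j$ jumps, so Chebyshev's inequality gives
$$P\big(q_j(A_1)\ne q_j(K_1/\nu)\big)\le\nu^{-1/2}+2\cdot4^j\nu^{-1/4}.$$
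By Fano's inequality, $\nu$ can be fixed so large that $A$ is $\nu$-clocked and every $\nu$-clocked mimic satisfies
$$H\big(q_j(A_1)\mid K_1\big)<\delta/2.\tag{10}$$

**The constraints on a block.** Let $n\ge d$. For $m\ge n$, let $\Omega_m$ be the finite set of vectors $\kappa$ of $n$ positive integers with sum $m$.

Consider a test on a subinterval $J\subset\{1,\dots,n\}$, with marked indices $i_1<\dots<i_l$. Let $f_1,\dots,f_l,g$ be bounded Borel functions, and let $W_{\rm end}$ be the last waiting time of the test. Given $(K_1,\dots,K_n)=\kappa\in\Omega_m$, the conditional expectation of $g(W_{\rm end})\prod_rf_r(W_{i_r},S_{i_r},A_{i_r})$ is
$$\big(u_0(F_0,R)\,Q_1\,u_1(F_1,R)\cdots Q_l\,u_l(F_l,R)\,g\big)(x).\tag{11}$$
Here $F_r$ is the service operator of the $r$th unmarked stretch of $J$. The word $u_r=u_r(\kappa)$ is the product of the factors $FR^{\kappa_i}$ along that stretch. It may be empty, and its length is at most $2m$. The operator $Q_r$ is given by
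$$(Q_rg)(y)=E\big[f_r(y,S_{i_r},A_{i_r})\,g((y+S_{i_r}-A_{i_r})^+)\bigm|K_{i_r}=\kappa_{i_r}\big],$$
and it depends on $\kappa$ only through $\kappa_{i_r}$.

Expand every $u_r$ by Lemma 1. As a function of $\kappa$, (11) is then a linear combination of the functions
$$\kappa\mapsto\prod_{r=1}^l1_{\{\kappa_{i_r}=y_r\}}\prod_{r=0}^lc\big(u_r(\kappa),b_r\big),\qquad 1\le y_r\le m,\quad b_r\in\mathcal B_{2m}.\tag{12}$$
These functions do not depend on $x$, the service laws, the $f_r$ or $g$. Over all choices of $J$ and of the marked set, their number is at most
$$m^2(m+1)^km^k|\mathcal B_{2m}|^{k+1}.$$
Add to them the indicators that specify $d$ consecutive coordinates of $\kappa$, of which there are at most $m^{d+1}$. The resulting family has at most $\exp(c_1m^{2/3})-1$ members, where $c_1$ depends only on $k$ and $d$.

**A block of small entropy.** By Carathéodory's theorem, the conditional law of $(K_1,\dots,K_n)$ on $\Omega_m$ can be replaced by a law with at most $\exp(c_1m^{2/3})$ atoms, without changing the expectation of any member of this family. Do this for every $m$ of positive probability, keeping the law of the sum. Call the resulting random vector $\tilde K$.

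Generate interarrival times from $\tilde K$ with the clock $\nu$. By (11) and (12), every subinterval of this block passes. Also, any $d$ consecutive interarrival times in the block have the law of $(A_1,\dots,A_d)$.

The sum of the coordinates of $\tilde K$ is a positive integer with mean $n\nu$, so its entropy is at most $1+\log(n\nu)$. By Jensen's inequality,
$$H(\tilde K)\le1+\log(n\nu)+c_1(n\nu)^{2/3}.\tag{13}$$

**The stationary sequence.** Concatenate iid copies of this block, and shift the result by an independent uniform element of $\{0,\dots,n-1\}$. This gives a stationary ergodic $\nu$-clocked sequence $A'$, with integer sequence $K'$.

Given the shift, every finite window of $A'$ is a concatenation of independent passing vectors. Hence $A'$ is a mimic. A window of length $d$ lies inside one block with probability at least $1-d/n$, so the total variation distance in the lemma is at most $d/n$.

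Finally,
$$H(K'_1,\dots,K'_N)\le\log n+(N/n+2)H(\tilde K).$$
Together with (10), this gives $\bar H_j(A')\le H(\tilde K)/n+\delta/2$. By (13), both requirements of the lemma hold once $n$ is large. ∎
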